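\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PX}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}
\title{A Loss Floor for Sobolev Training\\ of Overparameterized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Loss Floor for Sobolev Training}
\institute{}
\maketitle

\begin{abstract}
Sobolev training fits a network to both the values and the derivatives of a target function. We show that no amount of overparameterization guarantees that gradient flow on a two-layer relu network drives this loss to zero. We exhibit $n$ orthonormal inputs, with one directional derivative each, such that for any bounded labels and every large width $m$, with high probability the loss stays above $cn/m$ for all time. On the same data, gradient descent with small steps needs training time $\Omega(m)$ to get below this order of loss. The cause is a finite-width effect: two neurons hold each other on their activation boundaries, while the tangent kernel remains well conditioned.
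\end{abstract}

\section{Introduction}

Neural networks are usually fitted to the values of a target function, but in many problems its derivatives are known as well. \textit{Sobolev training} \cite{czarnecki} uses this information by penalizing the error in the derivatives of the network with respect to its input. Losses of this kind have been used for distillation \cite{czarnecki}, for transfer learning \cite{srinivas} and for imposing invariances \cite{simard}.

When only values are fitted, a wide two-layer relu network converges to zero loss at an exponential rate that does not depend on the width \cite{du,oymak}. Cocola and Hand \cite{cocola} stated the same conclusion for gradient flow on the Sobolev loss, at polynomial width and under a separation condition on the data. They suggested that the required width could be reduced. Later theory has treated Jacobian regularization at infinite width \cite{kim}, the population Sobolev loss in teacher--student models \cite{oh}, and random feature models \cite{fisher}.

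The empirical Sobolev loss of a relu network jumps when a neuron switches on or off at a training point. Etmann \cite{etmann} described these jumps and argued that they do little harm in practice. Rowan \cite{rowan} linked failures of relu networks in physics-informed problems to the fact that automatic differentiation ignores them. The argument of \cite{cocola} differentiates the residuals by the chain rule, and so also omits them. A single jump has size about $m^{-1/2}$, so one may hope that a large width makes them harmless, at least for well conditioned data.

In this paper we prove that this is false even for orthonormal inputs. The loss first decays exponentially, and then stops forever at a level of order $1/m$. This gives a counterexample to \cite[Theorem~1]{cocola} at every large width, together with lower bounds on the width and the training time that any corrected theorem must respect. We know of no earlier lower bound of this kind for Sobolev training.

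The proof uses Filippov's theory of discontinuous differential equations \cite{filippov}. Sliding along the intersection of two switching surfaces, and the criterion for spiralling into it, are known in that theory \cite{alexander,dieci}. Our task is to show that a random network enters such a motion with probability bounded below uniformly in the width, and never leaves it.

\section{Main Result}

We use the model of \cite{cocola}. The data are inputs $x_i\in\R^d$, unit directions $v_i\in\R^d$ and labels $y_i,h_i\in\R$, for $i=1,\dots,n$. The network is
\[
f(W,x)=\sum_{r=1}^m a_r\sigma(w_r^Tx),\qquad \sigma(z)=\max(0,z),\qquad \sigma'(z)=\mathbb{I}\{z>0\}.
\]
The $a_r\sim\mathrm{unif}\{\pm m^{-1/2}\}$ are fixed, the $w_r(0)\sim\mathcal N(0,I_d)$ are trained, and all are independent at initialization. The loss is
\[
L(W)=\frac12\sum_{i=1}^n\big(y_i-f(W,x_i)\big)^2+\frac12\sum_{i=1}^n\big(h_i-v_i^T\nabla_xf(W,x_i)\big)^2 .
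\]
For a pattern of gates $G=(g_{ri})\in\{0,1\}^{m\times n}$ define
\begin{gather*}
e_i=y_i-\sum_r a_rg_{ri}w_r^Tx_i,\qquad S_i=h_i-\sum_r a_rg_{ri}w_r^Tv_i,\\
F_r(W,G)=a_r\sum_i g_{ri}(e_ix_i+S_iv_i).
\end{gather*}
Let $G(W)$ have entries $\sigma'(w_r^Tx_i)$. With the convention $\sigma''=0$ of \cite{cocola} and of automatic differentiation, \textit{Gradient Flow} and \textit{Gradient Descent} are
\begin{equation}\label{eq:GF}
\dot W=F(W,G(W)),\qquad W^\eta_{l+1}=W^\eta_l+\eta F\big(W^\eta_l,G(W^\eta_l)\big).
\end{equation}
Since the vector field is discontinuous, we use the standard notion of solution.

\begin{definition}\label{def:sol}
A pattern $G$ is compatible with $W$ if $g_{ri}=\sigma'(w_r^Tx_i)$ whenever $w_r^Tx_i\neq0$. A solution of the gradient flow is a locally absolutely continuous curve such that, for almost every $t$, $\dot W(t)$ is a convex combination of the vectors $F(W(t),G)$ with $G$ compatible with $W(t)$.
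\end{definition}

The set of admissible velocities is convex, compact, upper semicontinuous in $W$ and of linear growth. Hence solutions exist for all $t\ge0$. Moreover, along any sequence $\eta\to0$, the interpolated gradient descent iterates have a subsequence that converges to a solution, uniformly on bounded intervals \cite[\S7]{filippov}.

\begin{assumption}\label{hyp:data}
We have $n=2$, $d=4$ and $|y_i|,|h_i|\le K$. With $\nu=16\pi/(9\pi+24)\approx0.9616$, the inputs and directions are
\[
\begin{aligned}
x_1&=(1,0,0,0), & v_1&=(0,\sqrt\nu,\sqrt{1-\nu},0),\\
x_2&=(0,1,0,0), & v_2&=(\sqrt\nu,0,0,\sqrt{1-\nu}).
\end{aligned}
\]
\end{assumption}

The inputs are orthonormal and $v_i^Tx_i=0$, so the separation conditions of \cite{cocola} hold with the best possible constants $\delta_1=\sqrt2$ and $\delta_2=0$. Let $H(t)$ be the Gram matrix of the gradients in $W$ of the fitted values and derivatives at $W(t)$. Let $H^\infty=\EX[H(0)]$, and let $\lambda_*$ be its smallest eigenvalue.

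\begin{proposition}\label{prop:kernel}
Under Assumption \ref{hyp:data}, $\lambda_*=\frac12-\frac{\sqrt\nu}{4}>\frac14$. If the $a_r$ take both signs, then $\min_W L(W)=0$.
\end{proposition}

Nevertheless, training can fail to find a minimizer.

\begin{theorem}\label{thm:main}
For every $K\ge1$ there are $c,C,m_0>0$ with the following property. Suppose Assumption \ref{hyp:data} holds, let $m\ge m_0$, and fix any output weights $a_r=\pm m^{-1/2}$ with $|\sum_ra_r|\le K$. With probability at least $c$ over $W(0)$:
\begin{enumerate}
\item[(i)] Every solution of the gradient flow satisfies, for all $t\ge0$,
\[
c\Big(e^{-t/3}+\frac1m\Big)\le L(W(t))\le C\Big(e^{-t/3}+\frac1m\Big),\qquad \|H(t)-H^\infty\|_2\le\frac{C}{\sqrt m}.
\]
\item[(ii)] For every $T<\infty$, gradient descent from $W(0)$ satisfies
\[
\liminf_{\eta\to0}\ \min_{0\le l\le T/\eta}\ e^{Cl\eta/m}\,L(W^\eta_l)\ \ge\ \frac cm .
\]
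\end{enumerate}
\end{theorem}

Section \ref{sec:proof} contains the proof. We first show that with more data the failure becomes typical.

\subsection{Consequences for larger training sets}

For even $n$, place $n/2$ copies of the configuration of Assumption \ref{hyp:data} in disjoint blocks of coordinates of $\R^{2n}$, with arbitrary labels bounded by $K$. The inputs are still orthonormal and $\lambda_*$ is unchanged.

\begin{theorem}\label{thm:many}
For every $K\ge1$ and $\delta\in(0,1)$ there are $c,C,m_0>0$ such that, for every even $n$ and every $m\ge m_0$, the following holds on these data with probability at least $1-\delta-e^{-cn}$. Every solution of the gradient flow satisfies
\[
L(W(t))\ge\frac{cn}{m}\qquad\text{for all }t\ge0,
\]
and part (ii) of Theorem \ref{thm:main} holds with $cn/m$ in place of $c/m$.
\end{theorem}

\begin{proof}
Increase $K$ so that $\PX(|\sum_ra_r|>K)\le\delta$, and condition on output weights with $|\sum_ra_r|\le K$. The blocks of $W(0)$ are independent, and the loss is a sum over blocks. Each block of a solution, or of a gradient descent sequence, is a solution or a gradient descent sequence for that block. Let $c_0$ be the constant $c$ of Theorem \ref{thm:main}. By Chernoff's bound, that theorem's conclusions hold in at least $c_0n/4$ blocks with probability at least $1-e^{-c_0n/16}$. \qed
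\end{proof}

The theorem extends to any number $k$ of directions per input. Add the other $k-1$ directions in new coordinates: this leaves the dynamics of the old coordinates unchanged and can only increase the loss.

\subsection{Discussion}

The constants in Theorem \ref{thm:many} do not depend on $m$ or $n$. Thus \cite[Theorem~1]{cocola} cannot be repaired by a larger width, a slower rate, or better separation constants. A high probability guarantee that the flow of a wide network reaches loss $\epsilon$ must ask for $m=\Omega(n/\epsilon)$. For gradient descent with small steps, reaching a loss $\epsilon<cn/m$ takes training time $l\eta$ at least
\[
\frac mC\,\log\frac{cn}{m\epsilon}.
\]
At high accuracy this bound grows linearly with the width, in contrast with training on values alone \cite{du}.

The failure is not caused by Definition \ref{def:sol} being permissive. A curve that satisfies the differential equation in \eqref{eq:GF} almost everywhere is a solution in our sense. The proof shows that, on the event of Theorem \ref{thm:main}, no such curve continues beyond a time $3\log m+O(1)$. Nonexistence under a fixed value of $\sigma'(0)$ has also been observed for classification losses \cite{xiang}.

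The permanent floor in (i) refers to the loss of \cite{cocola}, with $\sigma'(0)=0$. This choice matters, because two neurons end up exactly on their activation boundaries. Part (ii) shows that the obstruction is also felt by the discrete algorithm, whose iterates need not lie on those boundaries. How small the step must be depends on $m$, $T$ and the initialization. We make no claim about fixed step sizes or networks with bias, and the constants are not optimized.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We will choose a large constant $\Lambda$, then a large constant $N$, and finally $m_0$. Throughout, $i\in\{1,2\}$ and $j=3-i$. Put $d_1=1$, $d_2=-1$ and
\[
\varepsilon_{ri}=d_i\sqrt m\,a_r,\qquad z_{ri}=x_i^Tw_r,\qquad
q_{ri}=\sqrt\nu\,v_j^Tw_r=\nu z_{ri}+\sqrt{\nu(1-\nu)}\,w_{r,2+j}.
\]
The four numbers $z_{ri},q_{ri}$ are linear coordinates for $w_r$. We call $\{z_{ri}=0\}$ \textit{boundary $i$}, and $m|z_{ri}|$ the \textit{distance} of neuron $r$ from it. Rescale the residuals as $u_i=-d_i\sqrt m\,e_i$ and $b_i=d_i\sqrt{\nu m}\,S_j$, and let $R=(u_1,b_1,u_2,b_2)$. Then $2mL=\sum_i(u_i^2+b_i^2/\nu)$, and
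\begin{equation}\label{eq:res}
u_i=\mathrm{const}+\sum_r\varepsilon_{ri}\sigma(z_{ri}),\qquad
b_i=\mathrm{const}-\sum_r\varepsilon_{ri}g_{rj}q_{ri}.
\end{equation}
In particular $u_i$ is continuous in $W$, and $b_i$ involves only the gates at $x_j$. The field $F(W,G)$ becomes
\begin{equation}\label{eq:neuron}
m\dot z_{ri}=\varepsilon_{ri}(g_{rj}b_i-g_{ri}u_i),\qquad
m\dot q_{ri}=\varepsilon_{ri}(g_{rj}b_i-\nu g_{ri}u_i).
\end{equation}
Let $M_i=\frac1m\sum_rg_{ri}$ and $M_{12}=\frac1m\sum_rg_{r1}g_{r2}$. Between switches of the gates,
\begin{equation}\label{eq:between}
\dot u_i=-M_iu_i+M_{12}b_i,\qquad \dot b_i=-M_jb_i+\nu M_{12}u_i .
\end{equation}
Since $\varepsilon_{rj}=-\varepsilon_{ri}$, a change $\Delta g_{ri}$ makes $b_j$ jump by $\varepsilon_{ri}q_{rj}\Delta g_{ri}$.

Suppose that $R$ lies in the cone $\{0<u_i<b_i,\ i=1,2\}$. By \eqref{eq:neuron}, exactly three types of neurons approach boundary $i$:
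\[
\begin{array}{c|ccc|c|c}
\text{type}&\varepsilon_{ri}&g_{ri}&g_{rj}&\text{speed}&\text{jump of }b_j\\ \hline
\mathrm{I}&+1&0&1&b_i&q_{rj}\\
\mathrm{II}&-1&1&1&b_i-u_i&q_{rj}\\
\mathrm{III}&+1&1&0&u_i&-q_{rj}
\end{array}
\]
Types I and II cross the boundary and then recede from it, since their normal velocity has the same sign for both values of $g_{ri}$.

A type III neuron stops at the boundary and stays there as long as $u_i>0$. Indeed, $m\dot z_{ri}$ equals $-u_i$ times the weight given to $g_{ri}=1$ in Definition \ref{def:sol}. It is nonpositive, and it vanishes when $z_{ri}<0$. So $z_{ri}$ stays zero, and that weight is zero almost everywhere. We call these neurons, and those with both gates off at time zero, \textit{dead}. They do not move and do not contribute to $R$.

\subsection{Analysis of the initial decay}\label{sec:init}

The \textit{class} of neuron $r$ is $(a_r,g_{r1}(0),g_{r2}(0))$. Two classes are dead. The other six correspond to the three types at the two boundaries. A neuron is \textit{close} to a boundary if its initial distance from it is at most $\sqrt m$.

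For each of the six classes, consider its neurons that are close to the boundary $i$ which they approach. Record them as a set of points
\[
\big(m|z_{ri}(0)|,\ |z_{rj}(0)|,\ Y_r\big),
\]
where $Y_r=\pm q_{rj}(0)$ with the sign in the table. Let $\Pi$ denote these six point sets. For independent standard Gaussians $\xi,\xi'$, let $\mu$ be the law of $(|\xi|,\ \nu|\xi|+\sqrt{\nu(1-\nu)}\,\xi')$ conditioned on $|\xi|>m^{-1/2}$.

\begin{lemma}\label{lem:poisson}
There is an event $\mathcal A$, of probability bounded below uniformly for large $m$, on which no neuron is close to both boundaries and
\[
M_i(0)=\tfrac12+O(m^{-1/2}),\quad M_{12}(0)=\tfrac14+O(m^{-1/2}),\quad M_2(0)-M_1(0)\ge3m^{-1/2}.
\]
Given $\mathcal A$ and the classes, $\Pi$ is within total variation distance $o(1)$ of six independent Poisson processes of rate $1/(4\sqrt{2\pi})$ on $[0,\sqrt m]$, with independent marks of law $\mu$.
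\end{lemma}

Given the classes, $\Pi$ and a vector $\rho\in\R^4$, define a \textit{reduced process} as follows. Start from $R(0)=\sqrt m\rho$ and follow \eqref{eq:between}. Give each class a clock, equal to the integral of its speed. When the clock reaches the first coordinate of a point, switch that neuron, update $M_1,M_2,M_{12}$ and apply the jump. By \eqref{eq:neuron}, the jump is $Y_r$ plus a correction determined by the class and the past of $R$.

If $\sqrt m\rho$ is the true initial residual, then on $\mathcal A$ this process describes every solution of the flow. This remains so as long as $R$ is in the cone, no two switches coincide, and $\int_0^tb_i<\sqrt m$.

The next lemma lets us treat $\rho$ as deterministic. Put
\[
\|R\|^2=\sum_i(\nu u_i^2+b_i^2),\qquad \bar R=(\tfrac34,1,\tfrac34,1),\qquad
\mathcal B=\{\rho:\|20\rho-\bar R\|\le\tfrac1{2000}\}.
\]

\begin{lemma}\label{lem:labels}
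Let $\mathcal E(\rho)$ be events determined by $\mathcal A$, the classes and $\Pi$, jointly measurable in $\rho$. Suppose $\PX(\mathcal E(\rho))\ge c_1>0$ for every $\rho\in\mathcal B$. Let $\sqrt m\rho_0$ be the true initial residual. For large $m$, the probability that $\rho_0\in\mathcal B$ and $\mathcal E(\rho_0)$ occurs is at least a positive constant depending only on $c_1$ and $K$.
\end{lemma}

Both lemmas are proved in Appendix \ref{app:init}. We now follow the residual down to the size of a single jump. Let $\lambda(t)=\sqrt m\,e^{-t/6}/20$, and define $T_0=3\log m+O(1)$ by $\lambda(T_0)=\Lambda$.

\begin{lemma}\label{lem:decay}
Let $\Lambda$ and then $m$ be large, and let $\rho\in\mathcal B$. In the Poisson model of Lemma \ref{lem:poisson}, with probability at least $1/2$ the reduced process has fewer than $\sqrt m$ switches in $[0,T_0]$, no two of them simultaneous, and
\[
\|R(t)/\lambda(t)-\bar R\|<1/500\qquad\text{for }0\le t\le T_0 .
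\]
\end{lemma}

\begin{proof}
Let $Z=R/\lambda-\bar R$. Let $\tau$ be the first time at which $\|Z\|\ge1/500$ or the number of switches is at least $\sqrt m$. Before $\tau$, $R$ is in the cone and $\int_0^tb_i\le\sqrt m/3$. The fractions $M_i,M_{12}$ are within $O(m^{-1/2})$ of $1/2$ and $1/4$, and the corrections to the jumps are $O(m^{-1/2})$.

Switches are almost surely distinct. The three speeds at boundary $i$ add up to $2b_i$, so switches there have intensity $b_i/(2\sqrt{2\pi})$. The jumps have mean $\nu\sqrt{2/\pi}+O(m^{-1/2})$ and bounded second moment. Therefore
\[
\dd R=\big(\mathcal K+O(m^{-1/2})\big)R\,\dd t+\dd\mathcal M ,
\]
where $\mathcal M$ is a martingale whose predictable quadratic variation grows at rate $O(\lambda(t))$, and
\[
(\mathcal KR)_{u_i}=-\frac{u_i}2+\frac{b_i}4,\qquad
(\mathcal KR)_{b_i}=-\frac{b_i}2+\frac{\nu u_i}4+\frac{\nu b_j}{2\pi}.
\]
The choice of $\nu$ gives $\mathcal K\bar R=-\bar R/6$. The off-diagonal entries of $\mathcal K$ are nonnegative and $\bar R$ is positive, so $-1/6$ is the largest eigenvalue by the Perron--Frobenius theorem. Also $\mathcal K$ is self-adjoint for the inner product of $\|\cdot\|$. Hence $\mathcal K+I/6$ is negative semidefinite. From
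\[
\dd Z=(\mathcal K+I/6)Z\,\dd t+O(m^{-1/2})\,\dd t+\lambda^{-1}\dd\mathcal M
\]
we obtain
\[
\EX\|Z(T_0\wedge\tau)\|^2\le\|Z(0)\|^2+\frac{CT_0}{\sqrt m}+C\int_0^{T_0}\frac{\dd t}{\lambda(t)}
\le\frac1{2000^2}+o(1)+\frac{6C}\Lambda .
\]
By Markov's inequality, $\|Z(T_0\wedge\tau)\|\ge1/500$ has probability at most $1/4$. The total number of points is Poisson with mean below $0.6\sqrt m$, so it is at least $\sqrt m$ with probability $o(1)$. \qed
\end{proof}

\subsection{Capture of two neurons}\label{sec:capture}

Let $T_1=T_0+1/200$ and $\omega=N^{-9}\Lambda$. Define $\mathcal E(\rho)$ by the following requirements.
\begin{enumerate}
\item The event $\mathcal A$ and the conclusion of Lemma \ref{lem:decay} hold.
\item No switch occurs in $(T_0,T_1]$.
\item At time $T_1$, exactly three unswitched points of $\Pi$ are within distance $N^2\Lambda$ of the boundary they approach. After renumbering the neurons, they have $|z_{rj}(0)|\ge N^2\Lambda$ and the following data.
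\end{enumerate}
\[
\begin{array}{c|c|c|c|c}
r&\text{boundary}&\text{type}&\text{distance}&Y_r/\Lambda\\ \hline
1&1&\mathrm{I}&[\omega,2\omega]&N^4+N+[0,1]\\
2&2&\mathrm{II}&[\omega,2\omega]&-N^2+[0,1]\\
3&1&\mathrm{II}&(0,\omega/100)&-N^4+[0,1]
\end{array}
\]
In the Poisson model, given the past, the points beyond the six clocks again form independent Poisson processes. Requirements 2 and 3 concern intervals of bounded length. They prescribe three points in sets whose intensity is bounded below in terms of $N$ and $\Lambda$ alone. Lemmas \ref{lem:poisson} and \ref{lem:decay} thus give $\PX(\mathcal E(\rho))\ge c_1$, uniformly in $\rho\in\mathcal B$ and large $m$.

By Lemma \ref{lem:labels}, it suffices to prove the theorem when $\rho_0\in\mathcal B$ and $\mathcal E(\rho_0)$ occurs. The rest of the argument is deterministic and applies to every solution. In Lemmas \ref{lem:capture} and \ref{lem:forever}, all implicit constants are independent of $N$ and $m$.

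At time $T_1$ we have $|u_i/\Lambda-3/4|\le0.01$ and $|b_i/\Lambda-1|\le0.01$ by \eqref{eq:between}. Apart from the three distances in the table, the live neurons have the following margins at that time.
\begin{enumerate}
\item[(a)] A neuron that has crossed a boundary is at distance at least $\Lambda/1000$ from it. Indeed, it has receded at speed at least $\Lambda/5$ during $(T_0,T_1]$.
\item[(b)] Every other distance is at least $N^2\Lambda$. For approaching close neurons this is requirement 3. A neuron that was not close, or that has receded since time zero, is at distance $\Omega(\sqrt m)$.
\end{enumerate}

Neuron 3 therefore switches first, at a time $T_2\le T_1+\omega/(20\Lambda)$. Put $\zeta_i=mz_{ii}$. Then $-\zeta_1(T_2)$ and $\zeta_2(T_2)$ lie in $[0.9\omega,2\omega]$. After $T_2$, as long as only $g_{11}$ and $g_{22}$ change, \eqref{eq:res} gives continuous functions $p_i,\ell_i$ such that
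\[
b_i=p_i\ \text{ if }g_{jj}=1,\qquad b_i=-\ell_i\ \text{ if }g_{jj}=0 .
\]
The prescribed jumps give, at time $T_2$,
\begin{equation}\label{eq:values}
\begin{gathered}
u_i/\Lambda\in[0.73,0.77],\qquad p_1/\Lambda\in[0.98,1.02],\\
p_2/\Lambda=N+O(1),\qquad \ell_1/\Lambda=N^2+O(1),\qquad \ell_2/\Lambda=N^4+O(1).
\end{gathered}
\end{equation}
By \eqref{eq:neuron}, the velocity of $\zeta=(\zeta_1,\zeta_2)$ in the four quadrants is
\begin{equation}\label{eq:quadrants}
\begin{array}{c|cccc}
\text{signs of }\zeta&(-,+)&(+,+)&(+,-)&(-,-)\\ \hline
\dot\zeta_1&p_1&p_1-u_1&-(\ell_1+u_1)&-\ell_1\\
\dot\zeta_2&\ \ell_2+u_2\ &\ -(p_2-u_2)\ &-p_2&\ell_2
\end{array}
\end{equation}
When $0<u_i<p_i$ and $\ell_i>0$, this is a rotation around the origin. It crosses each half-axis transversally, so it spends zero time there.

\begin{lemma}\label{lem:capture}
There is a time $T_*=T_2+O(N^{-6})$ with $\zeta(T_*)=0$. On $(T_2,T_*]$ the estimates \eqref{eq:values} hold, and no live neuron other than 1 and 2 touches a boundary. All distances change by $O(N^{-2}\Lambda)$ during $[T_1,T_*]$.
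\end{lemma}

\begin{proof}
Work on an interval of length $O(N^{-6})$, up to a possible return of neuron 3 to its boundary. All distances, and $u_i,p_i,\ell_i$, change at rate $O(N^4\Lambda)$, hence by $O(N^{-2}\Lambda)$ in total. This preserves \eqref{eq:values}, and by (a) and (b) no further neuron reaches a boundary. With $\zeta^\pm=\max(0,\pm\zeta)$, set
\[
V=\zeta_1^-+\tfrac32N^{-3}\zeta_1^++\tfrac54N^{-2}\zeta_2^-+\tfrac12N^{-4}\zeta_2^+ .
\]
For large $N$, in the four quadrants of \eqref{eq:quadrants}, $\dot V/\Lambda$ is at most $-0.4$, $-N^{-3}/20$, $-N^{-1}/5$ and $-N^2/5$ respectively. Since $V(T_2)\le3\omega$, $V$ reaches zero within time $60N^{-6}$.

It remains to exclude a return of neuron 3. Let $D=-\zeta_1(T_2)$. While $z_{31}<0$, the derivative of $mz_{31}+\zeta_1$ is $-g_{11}u_1\le0$, so $mz_{31}\le-D-\zeta_1$. It is thus enough to show $\zeta_1>-D$ after $T_2$. In the initial quadrant $(-,+)$, $\zeta_1$ increases. While $\zeta$ crosses that quadrant, $V$ falls from at most $D+N^{-4}\omega$ by at least $D/3$. Afterwards $\zeta_1^-\le V<D$. \qed
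\end{proof}

\subsection{Proof of the loss floor}

We now show that $\zeta$ never leaves the origin. Define
\[
X_i=\frac{u_i(p_i+\ell_i)}{p_i(\ell_i+u_i)},\qquad\text{so that}\qquad 1-X_i=\frac{\ell_i(p_i-u_i)}{p_i(\ell_i+u_i)} .
\]
With frozen coefficients, one turn of \eqref{eq:quadrants} multiplies $\zeta$ by $(1-X_1)/(1-X_2)$. This leads to the following form of the usual criterion for spiral attraction.

\begin{lemma}\label{lem:local}
Suppose that at some time $\zeta=0$, all other distances of live neurons are positive, $0<u_i<p_i$, $\ell_i>0$ and $X_1>X_2$. Then $\zeta$ remains zero for a positive length of time.
\end{lemma}

\begin{proof}
A function $V=k_1\zeta_1^-+k_2\zeta_2^++k_3\zeta_1^++k_4\zeta_2^-$ with positive coefficients strictly decreases in all four quadrants if
\[
\frac{k_2}{k_1}<\frac{p_1}{\ell_2+u_2},\quad
\frac{k_3}{k_2}<\frac{p_2-u_2}{p_1-u_1},\quad
\frac{k_4}{k_3}<\frac{\ell_1+u_1}{p_2},\quad
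\frac{k_1}{k_4}<\frac{\ell_2}{\ell_1}.
\]
The product of the right-hand sides is $(1-X_2)/(1-X_1)>1$, so such coefficients exist. The inequalities persist for a short time by continuity. During that time $\dot V<0$ almost everywhere on $\{V>0\}$, so $V$ stays zero. \qed
\end{proof}

\begin{lemma}\label{lem:forever}
For all $t\ge T_*$ we have $\zeta(t)=0$ and $u_i(t)>0$, and all other distances of live neurons are positive. Moreover $u_i<p_i<\ell_i$ and
\[
\ell_i(T_*)\le\ell_i(t)\le2\ell_i(T_*),\qquad p_i(t)\ge e^{-30}p_i(T_*)\,e^{-61(t-T_*)/m}.
\]
\end{lemma}

\begin{proof}
Shift time so that $T_*=0$. Put $\alpha_i=u_i/p_i$ and $\kappa_i=p_i/\ell_i$. By \eqref{eq:values},
\[
\alpha_1(0)\in[0.7,0.79],\quad \alpha_2(0)\le1/N,\quad \kappa_1(0)\sim N^{-2},\quad \kappa_2(0)\sim N^{-3},
\]
and $X_1(0)/X_2(0)\ge N/3$. Let $[0,\tau)$ be the maximal interval on which $\zeta=0$, all other distances of live neurons are positive, and
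\begin{equation}\label{eq:boot}
u_i>0,\qquad 0<\alpha_i<4/5,\qquad 0<\kappa_i<2N^{-2},\qquad X_1>X_2 .
\end{equation}
Lemma \ref{lem:local} gives $\tau>0$. We show that none of the strict inequalities can degenerate at a finite $\tau$. The same lemma then gives $\tau=\infty$.

\smallskip\noindent\textit{Step 1: the sliding equations.}
Let $\theta_i\in[0,1]$ be the total weight of the patterns with $g_{ii}=1$ in Definition \ref{def:sol}. The equation $\dot\zeta_i=0$ says that the average of $b_i$ over the patterns is $\theta_iu_i$:
\begin{equation}\label{eq:theta}
\theta_jp_i-(1-\theta_j)\ell_i=\theta_iu_i,\qquad\text{so}\qquad
1-\theta_j=\frac{p_i-\theta_iu_i}{p_i+\ell_i}\in\Big[\frac{\kappa_i}6,\kappa_i\Big].
\end{equation}
From now on let $M_i,M_{12}$ omit neurons 1 and 2. They are constant and within $O(m^{-1/2})$ of $1/2$ and $1/4$. Since at most $\sqrt m+3$ neurons have switched, $M_2-M_1\ge m^{-1/2}$.

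Average \eqref{eq:neuron} over the patterns. The average of $g_{jj}b_i$ is $\theta_jp_i$, and $g_{12}=g_{21}=1$. Using \eqref{eq:res} and $p_i+\ell_i=-\varepsilon_{ji}q_{ji}$, we obtain
\begin{equation}\label{eq:slide}
\dot u_i=-\beta_iu_i+\frac{\theta_jp_i}m,\qquad
\dot\ell_i=\gamma_iu_i,\qquad
\dot p_i=-\Big(\gamma_i-\frac\nu m\Big)u_i-\frac{\theta_jp_i}m,
\end{equation}
where
\[
\beta_i=M_i+\frac1m-M_{12}\theta_i,\qquad \gamma_i=M_j\theta_i-\nu M_{12}+\frac{(1-\nu)\theta_i}m .
\]
Let $s=\kappa_1+\kappa_2+m^{-1/2}$, which is at most $5N^{-2}$. Then $\beta_i=\frac14+O(s)$ and $\gamma_i=\frac{2-\nu}4+O(s)$, with $\frac14<\frac{2-\nu}4<0.26$.

\smallskip\noindent\textit{Step 2: monotonicity.}
By \eqref{eq:slide}, $\ell_i$ increases, $\dot u_i\ge-u_i$, and $-\dot p_i\ge u_i/5+p_i/(2m)$. Hence $u_i(t)\ge u_i(0)e^{-t}$ and
\begin{equation}\label{eq:integrals}
\int_0^\tau u_i\le5p_i(0),\qquad \frac1m\int_0^\tau p_i\le2p_i(0),\qquad \kappa_i(t)\le\kappa_i(0)e^{-t/(2m)} .
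\end{equation}
In particular $\ell_i\le2\ell_i(0)$. Since $\frac14-\frac45\cdot0.26>\frac1{30}$,
\[
\dot\alpha_i=-\beta_i\alpha_i+\Big(\gamma_i-\frac\nu m\Big)\alpha_i^2+\frac{\theta_j(1+\alpha_i)}m\le-\frac{\alpha_i}{30}+\frac2m .
\]
Together with $(\log p_i)'\ge-\alpha_i-1/m$, this gives
\begin{equation}\label{eq:alpha}
\alpha_i(t)\le0.79\,e^{-t/30}+60/m,\qquad p_i(t)\ge e^{-30}p_i(0)e^{-61t/m}.
\end{equation}
Thus the first three conditions in \eqref{eq:boot} persist.

\smallskip\noindent\textit{Step 3: no other switch occurs.}
A live neuron $r\neq1,2$ has $m\dot z_{ri}=\varepsilon_{ri}(g_{rj}\theta_i-g_{ri})u_i$. By \eqref{eq:integrals} its distances change by $O(N\Lambda)$, which is less than the margin in (b). Type II neurons that have crossed, including neuron 3, continue to recede. A type I neuron that has crossed boundary $i$ moves back at speed $(1-\theta_i)u_i$. It travels at most $5\kappa_j(0)p_i(0)=O(\Lambda/N)$, which is less than the margin in (a). Finally, $|\dot z_{ji}|=|\theta_jp_i-u_i|/m\le p_i/m$. So $z_{12}$ and $z_{21}$ change by $O(N\Lambda)$, and they remain positive by requirement 3.

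\smallskip\noindent\textit{Step 4: comparison of the two rates.}
Let $P_i=p_i-(2-\nu)u_i$, so that $p_i/6\le P_i\le p_i$. By \eqref{eq:slide},
\[
\dot P_i=-\frac{(3-\nu)\theta_jp_i}m+O(s)u_i,\qquad
(\log P_i)'=-\frac{3-\nu}m+O\big(s(\alpha_i+1/m)\big).
\]
By \eqref{eq:integrals} and \eqref{eq:alpha}, the error integrates over $[0,t]$ to $O(1+tm^{-3/2})$. For $t\le m^{3/2}$, the ratio $p_2/p_1$ therefore stays within a constant factor of its initial value. It follows that $\kappa_2/\kappa_1=O(1/N)$ for these $t$. For $t>m^{3/2}$, both $\kappa_i$ are at most $e^{-\sqrt m/2}$. In either case, since $\theta_1-\theta_2\ge\kappa_1/6-\kappa_2$ by \eqref{eq:theta},
\begin{equation}\label{eq:gap}
\beta_2-\beta_1=M_2-M_1+M_{12}(\theta_1-\theta_2)\ge\frac1{2\sqrt m}+\frac{\kappa_1}{50}.
\end{equation}

\smallskip\noindent\textit{Step 5: the origin stays attracting.}
Write $X_i=u_i/(p_i\vartheta_i)$ with $\vartheta_i=(\ell_i+u_i)/(\ell_i+p_i)$. By \eqref{eq:theta}, $\theta_j=\vartheta_i+O(\alpha_i)$. By \eqref{eq:slide}, both $(\log p_i)'$ and $(\log\vartheta_i)'$ are $O(\alpha_i+1/m)$. Hence $\Phi=\log(X_1/X_2)$ satisfies
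\begin{equation}\label{eq:Phi}
\dot\Phi=\beta_2-\beta_1+\frac1m\Big(\frac1{X_1}-\frac1{X_2}\Big)+O\Big(e^{-t/30}+\frac1m\Big).
\end{equation}
For large $m$, \eqref{eq:alpha} gives $\kappa_1(t)\ge c'N^{-2}e^{-t/60}$ with an absolute $c'>0$. So there is a time $t_N$, independent of $m$, after which the right side of \eqref{eq:gap} exceeds the error in \eqref{eq:Phi} by at least $1/(4\sqrt m)$.

Up to time $t_N$ we have $X_2\ge\alpha_2(0)e^{-t_N}$, so the middle term of \eqref{eq:Phi} contributes at least $-o(1)$ as $m\to\infty$. Thus $\Phi\ge\log(N/3)-O(1)-o(1)>1$ up to that time, if $N$ is large. Suppose now that $t_N<\tau<\infty$ and $\Phi(\tau)=0$. The middle term of \eqref{eq:Phi} tends to zero as $t\uparrow\tau$, so $\dot\Phi>0$ almost everywhere just before $\tau$. This contradicts $\Phi>0$ on $[0,\tau)$. Hence $\tau=\infty$. \qed
\end{proof}

We can now finish the proof of Theorem \ref{thm:main}. From here on constants may depend on $N$ and $\Lambda$.

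\smallskip\noindent\textit{Part (i).}
On $[0,T_0]$, Lemma \ref{lem:decay} shows that $L$ is of order $\lambda(t)^2/m$, that is, of order $e^{-t/3}$. On $[T_0,T_*]$, $R$ is bounded and $u_1\ge0.7\Lambda$, so $L$ is of order $1/m$. For $t\ge T_*$ we have $\sigma'(z_{11})=\sigma'(z_{22})=0$, and therefore
\[
2mL(W(t))=\sum_i\big(u_i^2+\ell_i^2/\nu\big).
\]
By Lemma \ref{lem:forever} this lies between two positive constants. Only $O(\sqrt m)$ neurons ever switch, so the bound on $H(t)$ follows from Lemma \ref{lem:poisson} and formula \eqref{eq:H} below.

After $T_*$, the field $F(W,G(W))$ has $\dot\zeta_1=-\ell_1\neq0$, whereas $\zeta_1\equiv0$. This proves the nonexistence statement made in the Discussion.

\smallskip\noindent\textit{Part (ii).}
Take steps $\eta\to0$ and indices $l$ that attain the lower limit. Pass to a subsequence along which $l\eta\to t$, the interpolated iterates converge locally uniformly to a solution $W$, and $G(W^\eta_l)$ equals a fixed pattern $G$. Then $G$ is compatible with $W(t)$, and $2mL(W^\eta_l)$ converges to $\sum_i(u_i^2+b_i^2/\nu)$ evaluated at $(W(t),G)$. If $t\le T_*$, this is at least $u_1^2\ge(0.7\Lambda)^2$.

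Let $t>T_*$. We claim that all dead neurons are off in $G$. This needs proof only for a type III neuron $r$, which has $z_{ri}=0$ and $z_{rj}<0$ on $[T_*,t]$. For small $\eta$, the iterates on this interval have $z_{rj}<0$, and their $u_i$ is bounded below by a positive number. An iterate with both gates off never moves again. So if $g_{ri}=1$ at step $l$, then $g_{ri}=1$ throughout the interval. By \eqref{eq:neuron}, $z_{ri}$ then falls by an amount bounded away from zero as $\eta\to0$. This contradicts uniform convergence and proves the claim.

Consequently $b_1\in\{p_1(t),-\ell_1(t)\}$. Lemma \ref{lem:forever} gives $b_1^2\ge c\,e^{-122t/m}$, as required. \qed

\appendix
\section{Supplementary proofs for Section \ref{sec:init}}\label{app:init}

We use two classical facts. First, the total variation distance between $\mathrm{Bin}(k,p)$ and $\mathrm{Poisson}(kp)$ is at most $p$ \cite{barbour}. Second, centered and normalized sums of i.i.d.\ vectors with a bounded density and finite second moments converge in total variation to a nondegenerate Gaussian. This follows from the local limit theorem \cite[Theorem~19.1]{rao} and Scheff\'e's lemma.

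\begin{proof}[Lemma \ref{lem:poisson}]
The initial gates are independent fair bits. By the central limit theorem, $M_2(0)-M_1(0)\ge3m^{-1/2}$ has probability bounded below. By Chebyshev's inequality and $|\sum_ra_r|\le K$, this remains true if we also require all eight classes to have size within $C\sqrt m$ of $m/8$, for a large $C$.

The values $|z_{ri}(0)|$ are independent of the classes. No neuron is close to both boundaries with probability $(1-O(1/m))^m$, which is bounded below. Let $\mathcal A$ be the intersection of these events.

Given $\mathcal A$ and the classes, the neurons are independent, and they are identically distributed within each class. A neuron of a live class contributes a point with probability $O(m^{-1/2})$. The mark of that point has law $\mu$ and is independent of its distance. Replacing the six binomial numbers of points by Poisson numbers thus costs $O(m^{-1/2})$ in total variation. The resulting Poisson processes have intensity
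\[
\frac m8\cdot\frac{2}{m\sqrt{2\pi}}\,\big(1+O(m^{-1/2})\big)\qquad\text{on }[0,\sqrt m].
\]
The Kullback--Leibler divergence between these processes and those of constant rate $1/(4\sqrt{2\pi})$ is $O(\sqrt m\cdot m^{-1})$. Pinsker's inequality concludes the proof. \qed
\end{proof}

\begin{proof}[Lemma \ref{lem:labels}]
Let $J=\{r:a_r>0,\ z_{r1}(0)>1,\ z_{r2}(0)>1\}$. Let $\mathcal G$ be generated by $J$ and by the weights of all neurons outside $J$. The classes, $\mathcal A$ and $\Pi$ are $\mathcal G$-measurable. Also $|J|/m$ converges in probability to a positive constant.

Given $\mathcal G$, the neurons in $J$ contribute to $R(0)$ the i.i.d.\ vectors $(z_{r1},-q_{r1},-z_{r2},q_{r2})$. Their law does not depend on $m$, and it has a bounded density because $0<\nu<1$. Put $U=\EX[\rho_0\mid\mathcal G]$. With probability $1-o(1)$, the conditional law of $\rho_0-U$ is within total variation distance $o(1)$ of a fixed nondegenerate Gaussian. Let $\varphi$ be the density of that Gaussian.

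At initialization, each network value has mean at most $K$ in absolute value, and each directional derivative has mean zero. All have variance at most one. So $\EX\|U\|^2\le\EX\|\rho_0\|^2$ is bounded in terms of $K$. Choose $Q$ with $\PX(\|U\|>Q)\le c_1/2$. Let $\varphi_0>0$ be the minimum of $\varphi(\rho-U)$ over $\rho\in\mathcal B$ and $\|U\|\le Q$. The probability in the lemma is at least
\[
\int_{\mathcal B}\EX\big[\mathbb I\{\mathcal E(\rho)\}\,\varphi(\rho-U)\big]\,\dd\rho-o(1)\ \ge\ \tfrac12c_1\varphi_0\,\mathrm{vol}(\mathcal B)-o(1).
\]
This proves the claim. \qed
\end{proof}

\section{Proof of Proposition \ref{prop:kernel}}

The gradients in $w_r$ of $f(W,x_i)$ and of $v_i^T\nabla_xf(W,x_i)$ are $a_rg_{ri}x_i$ and $a_rg_{ri}v_i$. Among $x_1,x_2,v_1,v_2$, the only nonzero inner products of distinct vectors are $x_i^Tv_j=\sqrt\nu$. After a permutation, $H(t)$ is therefore block diagonal with blocks
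\begin{equation}\label{eq:H}
\begin{pmatrix}M_i&\sqrt\nu\,M_{12}\\ \sqrt\nu\,M_{12}&M_j\end{pmatrix},\qquad i=1,2,
\end{equation}
where the fractions are computed from $G(W(t))$. At initialization $\EX M_i=1/2$ and $\EX M_{12}=1/4$. Hence the eigenvalues of $H^\infty$ are $\frac12\pm\frac{\sqrt\nu}4$.

The vectors $x_1,x_2,v_1,v_2$ form a basis, so there is a $w^*$ with $x_i^Tw^*=y_i$ and $v_i^Tw^*=h_i$. Give one neuron with $a_r>0$ the weight $\sqrt m\,w^*+Q(x_1+x_2)$, give one neuron with $a_r<0$ the weight $Q(x_1+x_2)$, and set all other weights to zero. For large $Q$, the network equals $x\mapsto x^Tw^*$ near both inputs, so its loss is zero. \qed

\end{document}
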